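\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Control Barrier Functions from Finite-Horizon Predictions: A Short Proof with Corrected Premises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Wiltz, Tan and Dimarogonas that their finite-horizon max-min value function, if Lipschitz-continuous, is a time-invariant Control Barrier Function (CBF). The proof joins two predictions and yields an explicit linear class $\mathcal K$ function. Besides the original premises, we assume two properties that the original proof also uses: the bound on the dynamics holds wherever the value function exceeds the safety margin, and optimal trajectories exist and satisfy the differential equation at the initial time. Elementary examples show that neither property can be omitted, so that the theorem is false as printed. For closed convex velocity sets, the condition at the initial time can be dropped if the upper Dini derivative is used.
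\end{abstract}

\section{Introduction}

\emph{Control Barrier Functions} (CBF) serve to keep a control system within a set of admissible states \cite{Wieland2007,Ames2019}. One is given a system
\begin{align}
	\label{eq:system}
	\dot x=f(x,u),\qquad x\in\bbR^n,\quad u\in\calU\subseteq\bbR^m,
\end{align}
and, for a Lipschitz-continuous $h:\bbR^n\to\bbR$, a constraint
\begin{align}
	\label{eq:setH}
	x\in\calH:=\{x\mid h(x)\ge0\}.
\end{align}
The task is to find a function whose zero-superlevel set lies in $\calH$ and whose decay can be limited, at each state of that set, by a suitable input.

Predictions are a natural source of such functions. Backup methods simulate a fixed policy that leads to a known invariant set \cite{Gurriet2018,Chen2021}. Hamilton-Jacobi methods optimize over all inputs, but a finite horizon makes the result depend on time \cite{Choi2021}. Wiltz, Tan and Dimarogonas \cite{WTD} remove this dependence by requiring each predicted trajectory to visit a subset $\calF$ of a control-invariant set $\calV$ on which $h\ge\delta>0$. Their main result \cite[Thm.~3]{WTD} states that the resulting value function $H_T$ is a CBF if it is Lipschitz-continuous, $\calF$ is reachable within the horizon $T$, and the dynamics are bounded on $\calV$. Its proof prolongs an optimal input beyond the horizon, compares the minima of $h$ over several time windows, and estimates an integral of the dynamics. A variant with a time penalty, which we do not treat, is also proved by prolonging and shifting in \cite[Thm.~6]{WD}. We know of no other proof.

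In this paper, we replace these computations by one observation. A prediction that keeps $h\ge c$, where $c\le\delta$, provides every state on its way to $\calF$ with a prediction that does the same. The theorem cannot be proved exactly as printed, as we show by counterexamples. We prove it after adding two properties that are used in the original proof: the dynamics are also bounded where $H_T>\delta$, and optimal trajectories exist and satisfy \eqref{eq:system} at time zero.

The underlying ideas are classical. Continuing a prediction safely from a terminal set is the idea of \cite{WTD}, and before that of model predictive control \cite{Mayne2000} and of backup methods. A similar concatenation relates avoid and reach-avoid values in \cite[Thm.~4]{Sung2026}. Our observation is a form of the fact that a capture basin is locally viable outside its target \cite{Aubin2001}. Our contributions are the reduction of the proof to this step and the correction of the premises. No result of the cited works is used in the proofs.

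Sec.~\ref{sec:prelim} fixes the definitions, and Sec.~\ref{sec:construction} contains the theorem and its proof. Sec.~\ref{sec:relation} compares both with the original, Sec.~\ref{sec:examples} gives the counterexamples, and Sec.~\ref{sec:conclusion} concludes.

\paragraph*{Notation}
Class $\mathcal K$ consists of the continuous and strictly increasing maps $\bbR_{\ge0}\to\bbR_{\ge0}$ that vanish at zero. Trajectories are set in boldface, and $\|\cdot\|$ is the Euclidean norm. We abbreviate $\{x\mid b(x)>c\}$ by $\{b>c\}$, and likewise for other inequalities.

\section{Preliminaries}
\label{sec:prelim}

Let $f:\bbR^n\times\bbR^m\to\bbR^n$ be locally Lipschitz-continuous and let \eqref{eq:system} be forward complete. Inputs are measurable, locally bounded and $\calU$-valued, and trajectories satisfy \eqref{eq:system} almost everywhere. A set is \emph{control-invariant} if each of its states is the initial state of a trajectory that never leaves it. Following \cite{WTD}, we call $f$ \emph{bounded by $M>0$ on $\calA$} if each $x\in\calA$ admits some $u\in\calU$ with $\|f(x,u)\|\le M$.

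The lower Dini derivative of a Lipschitz-continuous function $b:\calH\to\bbR$ is
\begin{align*}
	db(x;v):=\liminf_{\sigma\to0^+}\frac{b(x+\sigma v)-b(x)}{\sigma}.
\end{align*}
To give it a meaning on the boundary of $\calH$, we extend $b$ to $\bbR^n$ with the same Lipschitz constant. All statements below hold for every such extension. If $\bm x(t)=x_0+tv+o(t)$, then $b(\bm x(t))=b(x_0+tv)+o(t)$, and hence
\begin{align}
	\label{eq:chain}
	db(x_0;v)=\liminf_{t\to0^+}\frac{b(\bm x(t))-b(x_0)}{t}.
\end{align}

\begin{definition}[CBF]
	A Lipschitz-continuous $b:\calH\to\bbR$ is a \emph{CBF} to \eqref{eq:system} if, for some class $\mathcal K$ function $\alpha$,
	\begin{align}
		\label{eq:cbf}
		\sup_{u\in\calU}db(x;f(x,u))\ge-\alpha(b(x))\quad\forall x\in\{b\ge0\}.
	\end{align}
\end{definition}

\begin{remark}
	In \cite[Def.~1]{WTD}, the one-sided directional derivatives of $b$ are presumed to exist. They then equal $db$, and \eqref{eq:cbf} is the condition stated there. As in \cite{WD}, the Dini derivative spares us this presumption.
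\end{remark}

\section{CBF Construction}
\label{sec:construction}

\subsection{Problem Setting}

We start from the setting of \cite[Ass.~1]{WTD}.

\begin{assumption}
	\label{ass:F}
	There are a constant $\delta>0$ and sets $\calF\subseteq\calV\subseteq\{h\ge\delta\}$, of which $\calV$ is control-invariant.
\end{assumption}

\subsection{Time Horizon}

In \cite{WTD}, a controllability assumption serves to define the least time $\tau(x_0)$ in which $\calF$ can be reached from $x_0\in\calH\setminus\calF$. The finite horizon is then chosen as $T\ge\tau:=\sup\tau(x_0)$. We need only the following immediate consequence.

\begin{assumption}
	\label{ass:T}
	From each $x_0\in\calH$, some trajectory reaches $\calF$ within time $T$.
\end{assumption}

\subsection{Construction of a CBF}

A \emph{prediction} from $x_0$ is a trajectory $\bm x:[0,T]\to\bbR^n$ with $\bm x(0)=x_0$ and $\bm x(\vartheta)\in\calF$ for some $\vartheta\in[0,T]$. For $x_0\in\calH$, let
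\begin{align}
	\label{eq:H}
	H_T(x_0):=\sup_{\bm x}\ \min_{t\in[0,T]}h(\bm x(t)),
\end{align}
where $\bm x$ ranges over the predictions from $x_0$. In \cite{WTD}, the supremum is written as a maximum, and \eqref{eq:chain} is applied to a maximizer. We make explicit what this presupposes.

\begin{assumption}
	\label{ass:opt}
	Whenever $H_T(x_0)\ge0$, the supremum in \eqref{eq:H} is attained by a prediction $\bm x^*$ that satisfies \eqref{eq:system} at time zero, that is, $\bm x^*(t)=x_0+tf(x_0,u^*)+o(t)$ for some $u^*\in\calU$.
\end{assumption}

The condition at time zero holds whenever the optimal input is right-continuous there.

\begin{theorem}
	\label{thm:main}
	Under Ass.~\ref{ass:F}--\ref{ass:T}, $H_T$ is well-defined, i.e., real-valued on $\calH$. Suppose further that Ass.~\ref{ass:opt} holds, that $H_T$ has Lipschitz constant $L>0$, and that $f$ is bounded by $M$ on $\calF\cup\{H_T>\delta\}$. Then $H_T$ is a CBF to \eqref{eq:system} with $\alpha(r)=LMr/\delta$.
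\end{theorem}

\begin{proof}
	By Ass.~\ref{ass:T}, the supremum in \eqref{eq:H} is taken over a nonempty set of real numbers. None of them exceeds $h(x_0)$, so it is finite. A trajectory that starts in $\calF$ can be kept in $\calV$, and therefore
	\begin{align}
		\label{eq:safe}
		\text{each state in $\calF$ has a prediction with $h\ge\delta$.}
	\end{align}
	Now let $c:=H_T(x_0)\ge0$.

	If $x_0\in\calF\cup\{H_T>\delta\}$, then $c\ge\delta$ by \eqref{eq:safe}. An input $u$ with $\|f(x_0,u)\|\le M$ gives $dH_T(x_0;f(x_0,u))\ge-LM\ge-\alpha(c)$.

	Otherwise $c\le\delta$, and the optimal prediction $\bm x^*$ meets $\calF$ at a time $\vartheta>0$. Starting at $\bm x^*(t)$ with $t\le\vartheta$, follow $\bm x^*$ up to $\bm x^*(\vartheta)$, and fill the rest of the horizon with the prediction from \eqref{eq:safe}. This is a prediction along which $h\ge c$, so
	\begin{align}
		\label{eq:tail}
		H_T(\bm x^*(t))\ge c=H_T(x_0)\qquad\forall t\in[0,\vartheta].
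	\end{align}
	By \eqref{eq:chain}, $dH_T(x_0;f(x_0,u^*))\ge0\ge-\alpha(c)$.
\end{proof}

\begin{remark}
	The set $\calV$ enters only through \eqref{eq:safe}. Thus Ass.~\ref{ass:F} may be replaced by this finite-horizon property.
\end{remark}

\subsection{Construction of a CBF under Other Premises}

If $f$ is only known to be bounded on $\calV$, as in the statement of \cite[Thm.~3]{WTD}, it suffices to truncate $H_T$. This leaves the zero-superlevel set unchanged.

\begin{corollary}
	\label{cor:trunc}
	Let Ass.~\ref{ass:F}--\ref{ass:opt} hold, let $H_T$ have Lipschitz constant $L>0$, and let $f$ be bounded by $M$ on $\calF$. Then $b:=\min\{H_T,\delta\}$ is a CBF to \eqref{eq:system} with $\alpha(r)=LMr/\delta$.
\end{corollary}

\begin{proof}
	The function $b$ also has Lipschitz constant $L$. Let $c:=b(x_0)\ge0$. If $x_0\in\calF$, then $c=\delta$ and the first case above applies to $b$. If $x_0\notin\calF$, then the second case gives $b(\bm x^*(t))\ge c$ on $[0,\vartheta]$, and \eqref{eq:chain} applies.
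\end{proof}

The condition at time zero can be traded for convexity by the standard averaging argument of viability theory \cite{Aubin1991}. This covers input-affine systems with compact convex $\calU$.

\begin{proposition}
	\label{prop:convex}
	In the premises of Thm.~\ref{thm:main}, replace Ass.~\ref{ass:opt} by the following: whenever $H_T(x_0)\ge0$, the supremum in \eqref{eq:H} is attained and $f(x_0,\calU)$ is closed and convex. Then $H_T$ satisfies \eqref{eq:cbf} with the same $\alpha$ and with $\limsup$ in place of $\liminf$. In particular, $H_T$ is a CBF if its one-sided directional derivatives exist.
\end{proposition}

\begin{proof}
	Only the step after \eqref{eq:tail} changes. The optimal input $\bm u^*$ is bounded and $f$ is locally Lipschitz-continuous, so
	\begin{align*}
		\frac{\bm x^*(t)-x_0}{t}=\frac1t\int_0^t f(x_0,\bm u^*(s))\,ds+O(t).
	\end{align*}
	The averages on the right are bounded and lie in the closed convex set $f(x_0,\calU)$. Along some sequence $t_k\to0^+$, they therefore converge to $f(x_0,u)$ for some $u\in\calU$. Hence $H_T(x_0+t_kf(x_0,u))=H_T(\bm x^*(t_k))+o(t_k)$. By \eqref{eq:tail}, the $\limsup$ in direction $f(x_0,u)$ is nonnegative.
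\end{proof}

\section{Relation to the Original Theorem}
\label{sec:relation}

The premises of \cite[Thm.~3]{WTD} provide Ass.~\ref{ass:F}--\ref{ass:T}, the Lipschitz continuity of $H_T$, and a bound on $f$ on $\calV$. Its proof uses two further properties.

\begin{enumerate}
	\item[(P1)] $\{H_T>\delta\}\subseteq\calV$. This is asserted at the beginning of Step~2 of that proof.
	\item[(P2)] Ass.~\ref{ass:opt}. A maximizer is inferred from feasibility, and the derivative along it in \cite[(12)]{WTD} is identified with a directional derivative by \cite[(3)]{WTD}.
\end{enumerate}

Under (P1), we have $\calF\cup\{H_T>\delta\}\subseteq\calV$. Thus Thm.~\ref{thm:main} contains the original theorem whenever the two properties used in its proof hold. Sec.~\ref{sec:examples} shows that the conclusion can fail if either is omitted. It also shows that ``well-defined'' must refer to the value in \eqref{eq:H}, since a maximizer need not exist.

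\begin{remark}
	(P1) holds if $\calV$ is the largest control-invariant subset of $\{h\ge\delta\}$. Indeed, from a state with $H_T>\delta$ one can reach $\calF$ with $h>\delta$ and then remain in $\calV$, and the states of this trajectory form a control-invariant subset of $\{h\ge\delta\}$. Regardless of (P1), the bound in Thm.~\ref{thm:main} holds if $\calH$ is compact, and for the bicycle model of \cite{WTD}. It is also implied by a bound on all of $\{H_T\ge0\}$, which is the form adopted in \cite[Thm.~6]{WD}.
\end{remark}

As for the proofs, the original one passes through eight displayed formulas \cite[(8)--(15)]{WTD}. Here, \eqref{eq:tail} takes the place of the first five. We need only a lower bound on $H_T$, for which one prediction is a witness. Hence no minimizing time has to be located, and no minima over different horizons have to be compared. The last three formulas estimate $H_T$ along a trajectory. They are not needed because \eqref{eq:cbf} concerns a straight line, to which the Lipschitz bound applies directly.

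\begin{remark}
	The counterpart \cite[(11)]{WTD} of \eqref{eq:tail} is stated on all of $[0,T]$, but a trajectory shifted by more than $\vartheta$ need not meet $\calF$. For this reason we assign all of $\calF$ to the first case, which ensures $\vartheta>0$ in the second.
\end{remark}

\section{Counterexamples}
\label{sec:examples}

The first example satisfies all printed premises and (P2). It exploits the known fact that a suitable $\alpha$ may fail to exist on an unbounded set \cite{Mestres2024}.

\begin{example}[A bound on $\calV$ does not suffice]
	\label{ex:bound}
	Let $\calU=[0,1]$, $h(x)=\max\{1,x_2\}$, $\delta=1$, $T=\pi$, and
	\begin{align*}
		\dot x_1=u,\qquad \dot x_2=-|x_3|\,(1-u\cos^2x_1),\qquad \dot x_3=0.
	\end{align*}
	Take $\calF=\calV=\{x\mid x_1\in\pi\bbZ\}$. The input $u=0$ keeps $\calV$ invariant, and $\|f(x,1)\|=1$ on $\calV$. The input $\bm u\equiv1$ reaches $\calF$ fastest, and it does so within time $\pi$. Along every trajectory from $x$, the second coordinate is nonincreasing and
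	\begin{align*}
		\bm x_2(\pi)=x_2-|x_3|\Big(\pi-\int_{x_1}^{\bm x_1(\pi)}\cos^2s\,ds\Big).
	\end{align*}
	Hence $\bm u\equiv1$ is optimal, Ass.~\ref{ass:opt} holds, and
	\begin{align*}
		H_T(x)=\max\{1,\ x_2-\tfrac\pi2|x_3|\}
	\end{align*}
	is Lipschitz-continuous. At $x=(\frac\pi2,\,2+\frac\pi2k,\,k)$ with $k>0$, we have $H_T(x)=2$ and $dH_T(x;f(x,u))=-k$ for all $u\in\calU$. Condition \eqref{eq:cbf} would require $\alpha(2)\ge k$ for every $k>0$, so $H_T$ is not a CBF.
\end{example}

The second example satisfies all printed premises and (P1), and its maxima are attained. Like the third, it rests on the classical phenomenon of chattering. Related failures for nonconvex velocity sets in Hamilton-Jacobi reachability are discussed in \cite{Hirsch2026}.

\begin{example}[A measurable maximizer does not suffice]
	\label{ex:chatter}
	Let $\calU=\{-1,1\}$, $f(x,u)=(1,2u)$, $h(x)=x_1-|x_2|$, $\delta=1$, $T=3$, and $\calF=\calV=\{h\ge1\}$. Let $\bm u=1$ on the first half and $\bm u=-1$ on the second half of each interval $[2^k,2^{k+1})$, $k\in\bbZ$. Then $0\le\int_0^t\bm u(s)\,ds\le t/3$, so that from every initial state
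	\begin{align*}
		h(\bm x(t))\ge h(\bm x(0))+t/3.
	\end{align*}
	Hence $\calV$ is control-invariant and $\calF$ is reached from $\calH$ within time $3$. The least times $\tau(x_0)$ exist, because $\calF$ and the cone of states reachable from $x_0$ are closed and $\dot x_1=1$. Moreover, $\bm u$ is optimal, $H_T=h$, and $\|f\|=\sqrt5$ everywhere. At $x=(s,0)$ with $s>0$, however, $H_T(x)=s$ and $dH_T(x;f(x,u))=-1$ for both inputs. Condition \eqref{eq:cbf} would require $\alpha(s)\ge1$ for all $s>0$, which no class $\mathcal K$ function satisfies.
\end{example}

\begin{example}[A maximizer need not exist]
	In Example~\ref{ex:chatter}, take $T=4$ and
	\begin{align*}
		h(x)=\min\{x_1+1,\max\{x_1,0\}\}-|x_2|.
	\end{align*}
	This leaves $\calF$ and $\calV$ unchanged and adds the segment $[-1,0]\times\{0\}$ to $\calH$. From the segment, the origin is reached within time $1$, and fast switching keeps $|\bm x_2|$ arbitrarily small on the way. Thus Ass.~\ref{ass:F}--\ref{ass:T} hold and $H_T(-1,0)=0$. A maximizer would need $\bm x_2\equiv0$ on $[0,1]$, which contradicts $|\dot{\bm x}_2|=2$.
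\end{example}

\section{Conclusion}
\label{sec:conclusion}

One concatenation of predictions shows that the finite-horizon value function of \cite{WTD}, if Lipschitz-continuous, is a CBF with a linear class $\mathcal K$ function. Beyond the original premises, we assumed that the dynamics are bounded where $H_T>\delta$, and that optimal predictions exist and satisfy the dynamics at time zero. Both properties are used in the original proof, and the examples show that neither can be omitted.

\end{document}
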